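Claude

*Autonomous unpublished manuscript*

Article

# Fitting a Sphere Through d+1 Points in General Position Loses at Most a Factor of √2

**Abstract:** A median-sphere of a set $P\subset\mathbb R^d$ minimizes the sum of distances to the points of $P$. Unlike a median hyperplane, it need not be determined by input points that lie on it. Yet RANSAC with minimal samples inspects only spheres through $d+1$ input points. We ask how much this restriction can cost. We prove that if $P$ is in general position, then some sphere through $d+1$ of its points is a $\sqrt2$-approximation, for any nonnegative weights and in every dimension $d\ge2$. No smaller constant works in all dimensions: in $\mathbb R^d$ the loss can be $\sqrt{1+\sqrt{1-1/d^2}}$, which is already $1.366\ldots$ for circles. The upper bound extends to every nonnegative, concave, nondecreasing function of the distances, including truncated and trimmed sums. The proof minimizes a smoothed cost and then rounds the minimizer with one linear program.

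**Keywords:** sphere fitting; median-sphere; RANSAC; geometric approximation algorithms

## 1. Introduction

Fitting a sphere to measured points is a routine step in metrology, vision and tracking. Epstein and Feldman [1] measure the fit of a sphere with center $x$ and radius $r$ by

$$\sum_{p\in P}\big|\,\|p-x\|-r\,\big|, \tag{1}$$

and call a minimizer a median-sphere.

Spheres through $d+1$ input points have two roles in that work. The exact algorithm enumerates them to decide which points are inside and which are outside, and then calls a polynomial solver for each choice. They are also the standard candidates of RANSAC [2], which [1] runs, with and without a coreset, as a heuristic.

This suggests a question. *If we drop the solver and keep the best of these spheres, how much do we lose?* The loss might grow with the dimension, or with the number and spread of the points. We show that for inputs in general position it never exceeds $\sqrt2$.

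### 1.1. Related Work

#### 1.1.1. Median Hyperplanes

For hyperplanes nothing is lost: if the input affinely spans $\mathbb R^d$, some optimal hyperplane contains $d$ affinely independent input points. See the survey [3]. The classical proof fixes the side of each point and moves to a vertex of a polyhedron. We borrow this step.

#### 1.1.2. Input Points on a Median-Sphere

Median circles were studied in location theory by Drezner, Steiner and Wesolowsky [4]. The closest earlier work is by Brimberg, Juel and Schöbel [5]. They proved that some optimal circle (allowing lines) contains two input points, and showed that three cannot be required. Nievergelt [6] and Körner [7] treat higher dimensions. These results concern exact optima. We know of no earlier worst-case bound on the price of requiring $d+1$ points, even for $d=2$.

#### 1.1.3. Approximation Schemes and Coresets

Har-Peled [8] gave a $(1+\varepsilon)$-approximation for (1) in fixed dimension. Coresets for circles and spheres appear in [1,9]. The spheres that these methods return are not required to contain input points.

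#### 1.1.4. Algebraic Fits

The power $\|p-x\|^2-r^2$ becomes linear after a change of variables, which is the basis of algebraic fits such as that of Kåsa [10]. Our rounding step is a weighted $\ell_1$ fit of this kind.

### 1.2. Circumsphere Definition

A *circumsphere of $P$* is a sphere through $d+1$ affinely independent points of $P$. The set $P$ is in *general position* if $|P|\ge d+1$ and no hyperplane contains $d+1$ of its points. Cospherical points are allowed.

### 1.3. Main Contribution

For every weighted set in general position, the best circumsphere costs at most $\sqrt2$ times as much as any sphere (Theorem 1). For other sets that affinely span $\mathbb R^d$, the same holds against every sphere that fits better than all hyperplanes.

In dimension $d$, the factor cannot be reduced below

$$\lambda_d=\sqrt{\frac{d+1}{2d}}+\sqrt{\frac{d-1}{2d}}=\sqrt{1+\sqrt{1-d^{-2}}}, \tag{2}$$

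even for unweighted sets in general position (Theorem 2). Since $\lambda_d\to\sqrt2$, the best constant valid in all dimensions is exactly $\sqrt2$. For a fixed $d$ we leave a small gap, under $3.6\%$ in the plane and under $1.5\%$ in space.

As a consequence, for an input in general position, any sphere can be replaced by a random circumsphere so that the expected distance of *each* input point grows by at most a factor of $\sqrt2$ (Corollary 1). We also obtain guarantees for robust scores and for RANSAC on a coreset (Corollaries 2 and 3).

### 1.4. Overview

Section 2 describes the algorithms and proves the upper bound. Section 3 proves the lower bound. Section 4 gives the applications, and Section 5 lists open problems.

## 2. Methods

### 2.1. Median-Sphere

#### 2.1.1. Notation

Throughout, $d\ge2$, $P\subset\mathbb R^d$ has $n$ points, and $w:P\to[0,\infty)$ is a weight function. For the sphere $S=S(x,r)$ with center $x$ and radius $r$, let

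$$\operatorname{dist}(p,S)=\big|\|p-x\|-r\big|,\qquad \operatorname{pow}(p,S)=\|p-x\|^2-r^2,$$

$$\operatorname{cost}(S)=\sum_{p\in P}w(p)\operatorname{dist}(p,S).$$

The cost of a hyperplane is defined in the same way. We allow $r=0$ in intermediate steps.

#### 2.1.2. Problem Statement

Let $\alpha_d$ be the infimum of the numbers $\alpha$ with the following property. For every weighted set in general position in $\mathbb R^d$ and every sphere $S_0$, some circumsphere $S$ has $\operatorname{cost}(S)\le\alpha\operatorname{cost}(S_0)$. We prove that $\lambda_d\le\alpha_d\le\sqrt2$.

### 2.2. Smoothed Distance

We have $\operatorname{dist}(p,S)=|\operatorname{pow}(p,S)|/(\|p-x\|+r)$. A linear program controls the numerators, but the denominators may shrink as the sphere moves. To control them too, we start the linear program from a minimizer of a cost whose terms have no cusp when the center meets an input point.

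**Definition 1** (Smoothed distance). For $S=S(x,r)$ and $\ell=\|p-x\|$, let

$$\sigma(p,S)=\begin{cases}(r^2-\ell^2)/\sqrt{r^2+\ell^2}&\text{if }\ell<r,\\ \sqrt2\,(\ell-r)&\text{if }\ell\ge r.\end{cases}$$

Since $1\le (r+\ell)/\sqrt{r^2+\ell^2}\le\sqrt2$,

$$\operatorname{dist}(p,S)\le\sigma(p,S)\le\sqrt2\operatorname{dist}(p,S). \tag{3}$$

The main tool compares the unit sphere $S^*=S(0,1)$ with another sphere $S=S(x,r)$. Put $y=r^2-\|x\|^2$. For a point $p$, put

$$\ell=\|p\|,\quad \delta=|\ell-1|,\quad q=\frac1{1+\ell^2},\quad U=|\ell^2-1|,\quad u=|\operatorname{pow}(p,S)|.$$

Define

$$g(p)=\begin{cases}\sqrt q\,\big[(\tfrac12+q)u-(\tfrac12+qy)U\big]&\text{if }\ell<1,\\ \big(u-\delta(\ell+y)\big)/(\sqrt2\,\ell)&\text{if }\ell\ge1,\end{cases} \tag{4}$$

$$\phi(p)=\begin{cases}\sqrt q\,(\tfrac32-q)&\text{if }\ell<1,\\ 1/(\sqrt2\,\ell)&\text{if }\ell\ge1.\end{cases} \tag{5}$$

We will see that $g(p)$ is a directional derivative of $\sigma$. The number $\phi(p)$ is positive and does not depend on $S$.

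**Lemma 1** (Two-sphere inequality). *Suppose that $r>0$ and that $S$ meets $S^*$. Let $Q$ be a finite set of points not on $S^*$, with $\operatorname{pow}(p,S)\operatorname{pow}(p,S^*)\ge0$ for every $p\in Q$. Then there are $a,b\ge0$ such that, for every $p\in Q$,*

$$\operatorname{dist}(p,S)\le\sigma(p,S^*)+a\,g(p)+b\,\phi(p)\,(u-U). \tag{6}$$

It is essential that the same $a$ and $b$ serve all points. The proof is in Section 2.5.

### 2.3. Algorithms

#### 2.3.1. Overview of Algorithm 1

Algorithm 1 is exhaustive RANSAC, scored by the weighted sum of distances. Each candidate requires one linear system, so the algorithm uses $\binom n{d+1}\cdot O(d^3+nd)$ arithmetic operations and square roots.

---

**Algorithm 1:** BESTCIRCUMSPHERE$(P,w)$

**Input:** A weighted set $(P,w)$ that affinely spans $\mathbb R^d$.
**Output:** A circumsphere of minimum cost.

1. For every $d+1$ affinely independent points of $P$, compute their sphere and its cost.
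2. Return the cheapest of these spheres.

---

#### 2.3.2. Overview of Algorithm 2

Algorithm 2 shows that one of these candidates is good. It is used only in the analysis, and we make no claim about the running time of Line 3.

Line 1 is the familiar observation that the best radius for a given center is a weighted median of the distances. From then on, all spheres pass through one input point $o$.

---

**Algorithm 2:** ROUND$(P,w,S_0)$

**Input:** A weighted set $(P,w)$ and a sphere $S_0=S(x_0,r_0)$, as in Theorem 1.
**Output:** A circumsphere of $P$.

1. Choose $o\in P$ such that $\|o-x_0\|$ minimizes $r\mapsto\operatorname{cost}(S(x_0,r))$.
2. For $x\in\mathbb R^d$, set $S_x:=S(x,\|o-x\|)$ and $G(x):=\sum_p w(p)\sigma(p,S_x)$.
3. Choose a minimizer $x^*\ne o$ of $G$.
4. Translate and scale so that $x^*=0$ and $\|o\|=1$.
5. Let $Z$ be the set of all $x$ such that, for every $p\in P$, the number $\operatorname{pow}(p,S_x)$ is $\le0$ if $\|p\|<1$, is $0$ if $\|p\|=1$, and is $\ge0$ if $\|p\|>1$.
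6. Choose a vertex $x$ of $Z$ that minimizes $L(x):=\sum_p w(p)\phi(p)\,|\operatorname{pow}(p,S_x)|$ over $Z$.
7. Return $S_x$, in the original coordinates.

---

### 2.4. Analysis

**Theorem 1.** *Let $(P,w)$ be a weighted set that affinely spans $\mathbb R^d$, and let $S_0$ be a sphere. Suppose that*

*(i) $P$ is in general position, or*

*(ii) $\operatorname{cost}(S_0)<\operatorname{cost}(H)$ for every hyperplane $H$.*

*Then Algorithm 2 is well defined and returns a circumsphere $S$ with*

$$\operatorname{cost}(S)\le\sqrt2\,\operatorname{cost}(S_0).$$

*In particular, the output of Algorithm 1 satisfies this bound.*

**Proof of Theorem 1.** By Line 1 and (3),

$$G(x_0)\le\sqrt2\operatorname{cost}(S_0). \tag{7}$$

**Existence of the minimizer:**

The function $G$ is continuous, so it has a minimizer if it has a bounded minimizing sequence. Otherwise, take a minimizing sequence with $\|x_i\|\to\infty$ and $x_i/\|x_i\|\to v$. For each $p$,

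$$\|p-x_i\|-\|o-x_i\|\to-\langle p-o,v\rangle,\qquad \frac{\|p-x_i\|}{\|o-x_i\|}\to1.$$

Hence $\inf G=\sqrt2\operatorname{cost}(H)$, where $H$ is the hyperplane through $o$ with normal $v$. Under (ii), this contradicts (7).

Under (i), the points of $H\cap P$ are affinely independent, so some $c\in H$ is equidistant from them. The spheres $S^\pm=S_{c\pm tv}$ contain $H\cap P$ and are mirror images in $H$.

Let $p\in P\setminus H$ and let $\bar p$ be its mirror image. For large $t$, the points $p$ and $\bar p$ are on opposite sides of $S^+$, so the segment between them meets $S^+$. Therefore

$$\operatorname{dist}(p,S^+)+\operatorname{dist}(p,S^-)=\operatorname{dist}(p,S^+)+\operatorname{dist}(\bar p,S^+)\le2\operatorname{dist}(p,H).$$

One of $S^\pm$ thus costs at most $\operatorname{cost}(H)$. By (3), its center minimizes $G$.

Finally, $\sigma(p,S_x)\le\sqrt2\|p-o\|=\sigma(p,S_o)$ for all $x$. So $o$ is a maximizer of $G$, and we may take $x^*\ne o$.

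**The output is a circumsphere:**

Line 4 scales all costs by the same factor. Afterwards,

$$\operatorname{pow}(p,S_x)=\|p\|^2-1-2\langle p-o,x\rangle$$

is affine in $x$. Thus $Z$ is a polyhedron containing $0$. It contains no line, because the vectors $p-o$ span $\mathbb R^d$.

On $Z$, the function $L$ is affine and nonnegative. It therefore attains its minimum at a vertex $x$. At a vertex, $d$ constraints with linearly independent normals $p-o$ are tight. Hence $S=S_x$ passes through $d+1$ affinely independent input points, including $o$.

**Accuracy:**

Let $Q=\{p\in P:\|p\|\ne1\}$. The other input points lie on $S_{tx}$ for every real $t$ and contribute nothing below. Since $L(x)\le L(0)$,

$$\sum_{p\in Q}w(p)\phi(p)(u-U)\le0. \tag{8}$$

The squared radius of $S_{tx}$ is $r_t^2=1+t(y-1)+t^2\|x\|^2$. For $p\in Q$ and small $t$ of either sign, $p$ stays on the same side of $S_{tx}$, and $|\operatorname{pow}(p,S_{tx})|=u_t:=U+t(u-U)$. Thus

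$$\sigma(p,S_{tx})=\begin{cases}u_t/\sqrt{2r_t^2-u_t}&\text{if }\ell<1,\\ \sqrt2\,\big(\sqrt{r_t^2+u_t}-r_t\big)&\text{if }\ell>1.\end{cases}$$

The derivatives at $t=0$ are, respectively,

$$\sqrt q\,\Big[\big(1+\tfrac12qU\big)(u-U)-qU(y-1)\Big]\quad\text{and}\quad\frac{u-U-\delta(y-1)}{\sqrt2\,\ell}.$$

Both equal $g(p)$, since $qU=2q-1$ in the first case and $U=\delta(\ell+1)$ in the second. As $0$ minimizes $G$,

$$\sum_{p\in Q}w(p)g(p)=0. \tag{9}$$

The spheres $S$ and $S^*$ share the point $o$, and $x\in Z$, so Lemma 1 applies. Multiply (6) by $w(p)$ and sum over $Q$. By (7), (8) and (9),

$$\operatorname{cost}(S)\le G(0)\le G(x_0)\le\sqrt2\operatorname{cost}(S_0).\qquad\square$$

Some hypothesis like (i) or (ii) is necessary. In the plane, take three collinear points of weight $1$ and a fourth point off their line, with weight tending to $0$. Each circumcircle misses one of the first three points, while the infimum of the cost over all circles tends to $0$.

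### 2.5. The Two-Sphere Inequality

**Proof of Lemma 1.** Write

$$s=\|x\|,\qquad e=\operatorname{dist}(p,S),\qquad D=\|p-x\|+r,$$

so that $u=eD$. Let $R$ denote the right-hand side of (6). Call $p$ *inner* if $\ell<1$ and *outer* if $\ell>1$. An inner point has $\|p-x\|\le r$ and $q\in(\frac12,1]$. An outer point has $\|p-x\|\ge r$.

Since the spheres meet,

$$|r-s|\le1\le r+s,\qquad\text{and hence}\qquad y\le r^2-(r-1)^2=2r-1. \tag{10}$$

The triangle inequality $\big|\|p-x\|-\ell\big|\le s$ gives

$$D-\ell\ge r-s,\qquad (D-\ell)\big(\ell+r-\|p-x\|\big)=r^2-\big(\|p-x\|-\ell\big)^2\ge y. \tag{11}$$

If $y\ge0$, then $D-\ell\ge0$. The second factor in (11) is at most $\ell+D$ for an inner point, and at most $\ell$ for an outer point. Hence, when $y\ge0$,

$$D^2\ge\ell^2+y\ \text{ for inner points},\qquad \ell D\ge\ell^2+y\ \text{ for outer points}. \tag{12}$$

**The coefficients for $y\ge0$:**

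Put $\eta=\sqrt y$ and choose

$$(a,b)=\begin{cases}\Big(\dfrac1{\eta(1+\eta)},\ \dfrac{2\eta-1}{\eta(1+\eta)}\Big)&\text{if }y\ge\frac14,\\[3mm] \Big(\dfrac2{1+2y},\ 0\Big)&\text{if }0\le y\le\frac14.\end{cases}$$

The formulas agree at $y=\frac14$. With $k=(a+b)/2$, both satisfy

$$a\,\frac{1+y}2+b\le1,\qquad a\Big(\frac12+y\Big)+\frac b2=1,\qquad \frac1{1+\eta}\le k\le1. \tag{13}$$

Indeed, for $y\ge\frac14$ the slack in the first inequality is $(1-\eta)^2/(2\eta(1+\eta))$, and $k=1/(1+\eta)$. For $y\le\frac14$, use $2y\le\eta$.

**Inner points, $y\ge0$:**

Here $R=\sqrt q\,\big[A(q)\,u+(1-B(q))\,U\big]$, where

$$A(q)=a(\tfrac12+q)+b(\tfrac32-q),\qquad B(q)=a(\tfrac12+qy)+b(\tfrac32-q).$$

By (13), the affine function $B$ is at most $1$ at $q=\frac12$ and at $q=1$, and hence in between. So it suffices to prove

$$A(q)\sqrt q\,D\ge1. \tag{14}$$

By (12), $\sqrt q\,D\ge\sqrt{1-q+qy}$.

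Suppose first that $y\ge\frac14$. The function $f(q)=(1-q+qy)^{-1/2}$ is convex on $[\frac12,1]$, and

$$A(1)=\frac1\eta=f(1),\qquad A(\tfrac12)=\frac2{1+\eta}\ge\sqrt{\frac2{1+y}}=f(\tfrac12).$$

As $A$ is affine, $A\ge f$ on the whole interval. This proves (14).

Suppose next that $0\le y\le\frac14$. Now (14) reads $(\frac12+q)\sqrt q\,D\ge\frac12+y$.

- If $q\ge\frac56$, then $(\frac12+q)\sqrt q>\frac65$, and $D\ge r\ge(1+y)/2$ by (10). The product exceeds $\frac35(1+y)\ge\frac12+y$.
- If $q\le\frac56$, it suffices to show that $(\frac12+q)\sqrt{1-q+qy}\ge\frac12+y$. The left side is concave in $y$, so we check the endpoints. The case $y=\frac14$ is the inequality $A\ge f$ above. At $y=0$, the left side decreases in $q\in[\frac12,\frac56]$, so it is at least $4/(3\sqrt6)>\frac12$.

**Outer points, $y\ge0$:**

By (13), $a(\ell+y)+b(\ell+1)\le2k\delta+2$. Therefore

$$R=\sqrt2\,\delta+\frac{2ku-\delta\,[a(\ell+y)+b(\ell+1)]}{\sqrt2\,\ell}\ \ge\ \frac{\sqrt2}{\ell}\,\big[(1-k)\delta^2+keD\big].$$

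We have $e\le\ell+s-r\le\ell$. Together with (12), this gives

$$R\ge\frac{\sqrt2\,e}{\ell^2}\,\big[(1-k)(\ell-1)^2+k(\ell^2+y)\big].$$

By (13), $y\ge(1-k)^2/k^2$. The last bracket is thus at least

$$\big(1-k(1-k)\big)\ell^2+\frac{1-k}{k}(k\ell-1)^2\ \ge\ \frac34\ell^2.$$

Since $\frac34\sqrt2>1$, we obtain $R\ge e$.

**The coefficients for $y<0$:**

Put $m=1+r-s$. By (10) and (11),

$$0\le m<1,\qquad m\le2r,\qquad y=-(1-m)(r+s)\le-(1-m),\qquad D\ge\ell-1+m. \tag{15}$$

If $m>0$, choose $a=2/m$ and $b=0$. The case $m=0$ is treated last.

**Outer points, $y<0$ and $m>0$:**

Expanding (4) and using (15),

$$\begin{aligned}\ell m\Big(\frac R{\sqrt2}-e\Big)&=e(D-\ell m)+(1-m)\,\delta\,(r+s-\ell)\\&\ge(1-m)\,\delta\,(e+r+s-\ell).\end{aligned}$$

This is nonnegative because $e+r=\|p-x\|\ge\ell-s$. Hence $R\ge\sqrt2\,e\ge e$.

**Inner points, $y<0$ and $m>0$:**

Put $\xi=D/m$. By (15), $\xi\ge\frac12$ and $\delta\ge m(1-\xi)$. Also, $2q-1=(1-\ell^2)/(1+\ell^2)\ge\delta$, so

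$$2(\tfrac12+q)\sqrt q\ \ge\ \sqrt2\,(1+\tfrac\delta2)\sqrt{1+\delta}\ \ge\ \sqrt2\,(1+\delta).$$

By (15), $m-1-2qy\ge(1-m)(2q-1)\ge(1-m)\delta$. By (3), $\sigma(p,S^*)\ge\delta$. Hence

$$\begin{aligned}R&=2(\tfrac12+q)\sqrt q\,\xi e+\sigma(p,S^*)\,\frac{m-1-2qy}{m}\\&\ge\sqrt2\,(1+\delta)\,\xi e+\frac{(1-m)\delta^2}{m}.\end{aligned}$$

If $\sqrt2(1+\delta)\xi\ge1$, we are done. Otherwise $\xi<1$. Using $e\le D=m\xi$ and then $\delta\ge m(1-\xi)$,

$$\frac{e-R}{m}\le\xi-\sqrt2\,\xi^2\big(1+m(1-\xi)\big)-(1-m)(1-\xi)^2.$$

For fixed $\xi\in[\frac12,1)$, the right side is affine in $m$, so we check the endpoints.

- At $m=0$ it equals $-\big[(1+\sqrt2)\xi^2-3\xi+1\big]$. This is negative because $9<4(1+\sqrt2)$.
- At $m=1$ it equals $\xi\,[1-\sqrt2\,\xi(2-\xi)]$. This is negative because $\xi(2-\xi)\ge\frac34$.

So $R\ge e$.

**The case $m=0$:**

The spheres are externally tangent, so $Q$ has no inner points. For an outer point, $u=\ell^2-2\langle p,x\rangle-y$ and $1-y=2s$, which give

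$$g(p)=\sqrt2\,\big(s-\langle p,x\rangle/\ell\big)\ge0.$$

If $g(p)=0$, then $p$ lies on the ray from $0$ through $x$, with $\ell\ge s+r$. In that case $e=\ell-s-r\le\delta\le\sigma(p,S^*)$. Since $Q$ is finite, (6) holds with $b=0$ and $a$ large enough. $\square$

## 3. Results on Worst-Case Inputs

### 3.1. Data Sets

Call the hyperplane $x_d=0$ horizontal, and let $e_d$ be its unit normal. In this hyperplane, let $p_1,\dots,p_d$ form a regular simplex with unit edges, centered at the origin. Put

$$c=\|p_j\|=\sqrt{\frac{d-1}{2d}},\qquad h=\sqrt{\frac{d+1}{2d}},\qquad o_\pm=\pm h\,e_d.$$

Then $\|p_j-o_\pm\|=1$, so these $d+2$ points form two regular simplices with a common facet. Their only affine dependence is $\frac1d\sum_jp_j=\frac12(o_++o_-)$. It involves every point, so the set is in general position.

In the *weighted instance*, each $p_j$ has weight $1$ and each $o_\pm$ has weight $2d$. The device of pinning the sphere with two heavy points follows the planar example of [5].

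In the *unweighted instance* $P_\varepsilon$, we replace $o_\pm$ by the cluster $\pm(h+i\varepsilon)e_d$, $i=1,\dots,2d$. We then move each of the $5d$ points by at most $\varepsilon^2$ to obtain general position.

### 3.2. Accuracy

**Theorem 2.** *Let $d\ge2$. In the weighted instance, some sphere costs $1/\lambda_d$ and every circumsphere costs at least $1$. In $P_\varepsilon$, the same bounds hold up to additive errors that vanish as $\varepsilon\to0$. Hence $\alpha_d\ge\lambda_d$, even for unweighted inputs.*

**Proof of Theorem 2.**

**Weighted instance:**

The sphere $S(0,h)$ costs $d(h-c)=1/(h+c)=1/\lambda_d$.

The circumsphere that omits $p_j$ is $S(p_j,1)$, which costs $1$. The circumsphere that omits $o_-$ has center $he_d/(d+1)$ and radius $hd/(d+1)$. It costs $2d\cdot2h/(d+1)>1$. The case of $o_+$ is symmetric.

**Shapes tangent to the axis:**

Let $v$ be a horizontal unit vector. We claim that, in the weighted instance, the hyperplane $v^\perp$ and every sphere $T=S(o_++rv,r)$ with $r\ge0$ cost at least $1$.

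The numbers $t_j=\langle p_j,v\rangle$ satisfy $\sum_jt_j=0$ and, by the symmetry of the simplex, $\sum_jt_j^2=dc^2/(d-1)=\frac12$. Their positive and negative parts have equal sums, so $\sum_jt_j^2\le\frac12(\sum_j|t_j|)^2$. Thus $\operatorname{cost}(v^\perp)=\sum_j|t_j|\ge1$.

Next, $\operatorname{dist}(o_-,T)=\sqrt{r^2+4h^2}-r\ge1/(r+1)$. If $r\le2$, this already gives $\operatorname{cost}(T)\ge2d/3>1$.

If $r\ge2$, the vector $p_j-o_+-rv$ has component $t_j-r$ along $v$, and an orthogonal component of length at most $1$. Its length lies between $r-t_j$ and $r-t_j+1/r$. Therefore

$$\operatorname{cost}(T)\ge\frac{2d}{r+1}+\sum_j\Big(|t_j|-\frac1r\Big)\ge1.$$

**Unweighted instance:**

Distance to a set is $1$-Lipschitz. So the costs of a sphere in the two instances differ by $O(d^2\varepsilon)$, uniformly over all spheres.

Suppose that, along a sequence $\varepsilon\to0$, some circumspheres of $P_\varepsilon$ cost at most a constant less than $1$. Pass to a subsequence on which their defining points have fixed labels.

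If these labels include at most one point from each cluster, the spheres converge to a circumsphere of the weighted instance. This is a contradiction.

Otherwise they include two points of one cluster, say the upper one. The bisecting hyperplane of these two points contains the center, and tends to the horizontal hyperplane through $o_+$. Along a further subsequence, either the spheres converge to some $S(o_++rv,r)$ with $r\ge0$, or their radii diverge and their distance functions converge to that of some $v^\perp$. Here $v$ is horizontal, so both cases contradict the claim above. $\square$

## 4. Example Applications: RANSAC with Robust Scores and Coresets

In this section $P$ is in general position.

### 4.1. Robust Scores

**Corollary 1.** *For every sphere $S_0$ there is a random circumsphere $S$ such that*

$$\mathbb E\operatorname{dist}(p,S)\le\sqrt2\operatorname{dist}(p,S_0)\qquad\text{for every }p\in P.$$

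**Proof.** Consider the finite zero-sum game in which one player picks $p$, the other picks a circumsphere $S$, and the payoff is $\operatorname{dist}(p,S)-\sqrt2\operatorname{dist}(p,S_0)$. By Theorem 1, every distribution on $P$ has a response with expected payoff at most $0$. Apply the minimax theorem. $\square$

Let $\mathbf d(S)\in[0,\infty)^n$ be the vector of distances from the input points to $S$.

**Corollary 2.** *Let $\Psi:[0,\infty)^n\to[0,\infty)$ be concave and nondecreasing in each coordinate. For every sphere $S_0$, some circumsphere $S$ satisfies $\Psi(\mathbf d(S))\le\sqrt2\,\Psi(\mathbf d(S_0))$.*

**Proof.** By Jensen's inequality and Corollary 1, $\mathbb E\,\Psi(\mathbf d(S))\le\Psi(\sqrt2\,\mathbf d(S_0))$. Concavity and $\Psi(0)\ge0$ bound this by $\sqrt2\,\Psi(\mathbf d(S_0))$. $\square$

Examples are the truncated score $\sum_p\min\{\operatorname{dist}(p,S),\tau\}$ and the sum of the $n-k$ smallest distances, which discards $k$ outliers.

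### 4.2. RANSAC on a Coreset

An $\varepsilon$-coreset is a weighted subset of $P$ that preserves the cost of every sphere up to a factor of $1\pm\varepsilon$. Running RANSAC on a coreset is called "Improved RANSAC" in [1]. With enough trials, it has the following guarantee.

**Corollary 3.** *Let $\varepsilon,\beta\in(0,1)$, and let $C$ be an $\varepsilon$-coreset of size $N\ge d+1$. Sample $\lceil\binom N{d+1}\ln(1/\beta)\rceil$ subsets of $C$ of size $d+1$, uniformly and independently. Among their spheres, let $S$ have the least cost on $C$. With probability at least $1-\beta$,*

$$\operatorname{cost}(S)\le\sqrt2\;\frac{1+\varepsilon}{1-\varepsilon}\;\inf_{S_0}\operatorname{cost}(S_0).$$

**Proof.** The best circumsphere of $C$ is sampled with probability at least $1-\beta$. Apply Theorem 1 to $C$, and the coreset property to $S$ and to $S_0$. $\square$

## 5. Conclusions

For inputs in general position, restricting the median-sphere problem to circumspheres costs at most a factor of $\sqrt2$, and no smaller constant holds in all dimensions. The guarantee concerns the best candidate. It does not say that a few random trials will find a good one.

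The exact value of $\alpha_d$ for a fixed $d$ remains open. We conjecture that the double simplex is the worst input, so that $\alpha_d=\lambda_d$, and in particular $\alpha_2=(1+\sqrt3)/2$. It would also be interesting to determine the loss when the sphere must contain only $k$ input points, for $2<k\le d$.
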